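\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\transp}{^{\mathrm T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Linear Convergence for the von Neumann
and Frank-Wolfe Algorithms with Away Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pe\~na, Rodr\'iguez and Soheili proved that the von Neumann algorithm with
away steps converges linearly whenever the origin belongs to the given
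polytope. The rate is set by a width that stays positive when the origin lies
on the boundary.

\medskip

We give a simpler proof. Once the iterates are inverted in the unit sphere,
their linear and sublinear bounds both follow from one application of
Pythagoras' theorem, with better constants. The width is shown to be positive
by choosing a representation of minimal support. We also give short proofs of
their extension to quadratic objectives and of their lower bound on the
restricted width, which comes out in its sharp form.
\end{abstract}

\section{Introduction}

Let $A=\matr{a_1&\cdots&a_n}\in\R^{m\times n}$ have columns of Euclidean norm
one, and let $\Delta_{n-1}\subseteq\R^n$ be the standard simplex. The von
Neumann algorithm~\cite{Dant92} looks for a solution of
\[
Ax=0,\qquad x\in\Delta_{n-1}.
\]
From the current point $y_k=Ax_k$ it moves toward a column that minimizes
$\ip{a_i}{y_k}$, with an exact line search on the norm. Its speed depends on
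\[
\rho(A):=\max_{\|z\|=1}\ \min_{i}\ \ip{a_i}{z},
\]
which is positive exactly when $0\notin\conv(A)$. Epelman and
Freund~\cite{EpelF00} showed that if $\rho(A)<0$ then each step multiplies
$\|y_k\|^2$ by at most $1-\rho(A)^2$. When the origin is on the boundary of
$\conv(A)$ we have $\rho(A)=0$, and no linear rate results.

Pe\~na, Rodr\'iguez and Soheili~\cite{PRS} dealt with the boundary case by
using Wolfe's away steps~\cite{Wolf70}. Their main theorem says that the
modified algorithm satisfies $\|y_k\|^2\le 8/k$ until it halts, and that
\begin{equation}\label{old.rate}
0\in\conv(A)\quad\Longrightarrow\quad
\|y_k\|^2\le\Bigl(1-\frac{w(A)^2}{16}\Bigr)^{k/2}\|y_0\|^2 .
\end{equation}
Here the \emph{relative width} $w(A)$ is at least $|\rho(A)|$ and is strictly
positive. They also extend \eqref{old.rate} to strongly convex quadratic
objectives, in terms of a \emph{restricted width} $\phi(A)$.

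The laborious part of this result is the positivity of the widths.
In~\cite{PRS} it is deduced from a four-part estimate, which rests on the
canonical partition of the columns and on two duality formulas. Other
treatments go through the faces of the polytope. They use the pyramidal
width~\cite{LacoJ15,Survey}, the vertex-facet distance~\cite{BeckS17}, or the
facial distance~\cite{PenaR19,PenaW26}. The shortest convergence arguments we
know~\cite{GutmP18,WirtPP26} start from an error bound, whose constant is then
estimated by a facial distance. In \cite{PenaR19,GutmP18} the facial estimates
come from linear programming duality and complementary slackness. These
treatments also cover more general objectives, which we do not consider.

We prove all three theorems of~\cite{PRS} from first principles and keep their
numbering. The argument is simpler in four places.
\begin{itemize}
\item The inverted iterates $p_k=y_k/\|y_k\|^2$ satisfy one inequality that
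gives both parts of Theorem~\ref{thm.vn} as linear recurrences. We need no
step-size formula, no bound on the search direction, and no separate nonlinear
induction.
\item The bounds $w(A)>0$ and $w(A)\ge|\rho(A)|$ come together from a few lines
that use no faces, no partition and no duality (Proposition~\ref{prop.pos}).
\item Theorem~\ref{thm.fw} follows by evaluating the objective at one trial
step. This replaces the two lemmas used in~\cite{PRS}, as well as the separate
case for full steps in later proofs.
\item The four-part estimate, Theorem~\ref{thm.width}, is no longer needed for
convergence. We obtain it, in sharp form, from the area of a parallelogram.
\end{itemize}

Several ingredients are borrowed. Like~\cite{PRS}, we take from Lacoste-Julien
and Jaggi~\cite{LacoJ15} the count of drop steps and the remark that the better
of two directions is as good as their average. Tracking $1/\|y_k\|^2$ is
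classical for the algorithm without away steps~\cite{Dant92,EpelF00}. The map
$y\mapsto y/\|y\|^2$ is the usual link between nearest-point and maximum-margin
problems~\cite{Keer00}, and the gain in Lemma~\ref{lem.inv} is that of a
coordinate step in Hildreth's method~\cite{Hild57}. The minimal-support
argument is Carath\'eodory's. The number $\sigma(A)$ that it produces is the
reciprocal of a Hoffman constant~\cite[Proposition~2]{PenaVZ21}, although we do
not use Hoffman's bound. Prescribed steps that shrink with the distance to the
optimum are a familiar device, as in~\cite{GarbH16}. Our contribution is the
proof assembled from these ingredients, together with the improved bounds in
Theorems~\ref{thm.vn} and~\ref{thm.width}.

Section~\ref{sec.vn} contains the whole proof of the main theorem, positivity
included. Section~\ref{sec.fw} treats quadratic objectives, and
Section~\ref{sec.width} estimates the restricted width.

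\section{Von Neumann Algorithm with Away Steps}\label{sec.vn}

Write $S(x):=\{i:x_i>0\}$ for the support of $x\ge0$, $e_i$ for the $i$-th
vertex of $\Delta_{n-1}$, and $A_I$ for the matrix of columns indexed by $I$.
The algorithm of~\cite{PRS}, for a matrix with unit columns, is as follows.

\medskip
\noindent{\bf Von Neumann Algorithm with Away Steps}
\begin{enumerate}
\item Let $x_0$ be a vertex of $\Delta_{n-1}$ and $y_0:=Ax_0$.
\item For $k=0,1,2,\dots$
\begin{itemize}
\item[] if $A\transp y_k>0$, halt: $y_k$ certifies that $0\notin\conv(A)$;
\item[] choose $j\in\argmin_i\ip{a_i}{y_k}$ and
$\ell\in\argmax_{i\in S(x_k)}\ip{a_i}{y_k}$;
\item[] if $\ip{a_j-y_k}{y_k}<\ip{y_k-a_\ell}{y_k}$, take a \emph{regular step}:\\
\hspace*{2em}$h:=e_j-x_k$, \ $\theta_{\max}:=1$;
\item[] otherwise take an \emph{away step}:\\
\hspace*{2em}$h:=x_k-e_\ell$, \ $\theta_{\max}:=(x_k)_\ell/(1-(x_k)_\ell)$;
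\item[] let $\theta_k$ minimize $\|y_k+\theta Ah\|$ over $[0,\theta_{\max}]$;
\item[] put $x_{k+1}:=x_k+\theta_kh$ and $y_{k+1}:=Ax_{k+1}$.
\end{itemize}
\end{enumerate}
The iterates $x_k$ stay in $\Delta_{n-1}$, and $\|y_k\|$ never increases. If
some $y_k$ is zero, we regard the sequence as constant from then on. Until
then any step from a vertex is regular, so $\theta_{\max}$ is well defined.

An away step with $\theta_k=\theta_{\max}$ is a \emph{drop step}, and every
other step is \emph{good}. A drop step removes an index from the support, and
a good step adds at most one. The support starts with one element and is never
empty. Hence, as in~\cite{LacoJ15},
\begin{equation}\label{count}
\text{at least $k/2$ of the first $k$ steps are good.}
\end{equation}

For any nonzero matrix $A$, the relative width is
\[
w(A):=\inf_{x\ge0,\ Ax\ne0}\ \max_{\ell\in S(x),\ 1\le j\le n}
\frac{\ip{a_\ell-a_j}{Ax}}{\|Ax\|}.
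\]
We compare it with
\[
\sigma(A):=\min\bigl\{\dist(0,\conv(A_I)):\ I\ne\emptyset,\ 0\notin\conv(A_I)\bigr\},
\]
which is positive because it is the least of finitely many positive numbers.

\begin{proposition}\label{prop.pos}
Let $A$ be any nonzero matrix.
\begin{description}
\item[(a)] If $x\ge0$ and $Ax\ne0$, then there is $u\in\Delta_{n-1}$ with
$S(u)\subseteq S(x)$ such that $Au$ is a positive multiple of $Ax$ and
$\|Au\|\ge\sigma(A)$.
\item[(b)] If $0\in\conv(A)$, then $w(A)\ge\sigma(A)+|\rho(A)|>0$.
\end{description}
\end{proposition}

\begin{proof}
(a) Among the $u\in\Delta_{n-1}$ with $S(u)\subseteq S(x)$ and $Au$ a positive
multiple of $Ax$, take one of smallest support. Suppose $Av=0$ for some
$v\in\Delta_{n-1}$ with $S(v)\subseteq S(u)$. Subtract from $u$ the largest
multiple of $v$ that keeps it nonnegative. This preserves $Au\neq0$ and shrinks
the support, so after rescaling it contradicts the choice of $u$. Thus
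$0\notin\conv(A_{S(u)})$, and $\|Au\|\ge\sigma(A)$.

(b) For $z=Ax/\|Ax\|$ and $u$ as in (a), we have
$\max_{\ell\in S(x)}\ip{a_\ell}{z}\ge\ip{Au}{z}\ge\sigma(A)$ and
$\min_j\ip{a_j}{z}\le\rho(A)=-|\rho(A)|$. Subtract.
\end{proof}

The next theorem implies \cite[Theorem~1]{PRS}. Indeed, unit columns give
$w(A)\le2$, so that $(1+w(A)^2/4)^{-1}\le1-w(A)^2/8$.

\begin{theorem}\label{thm.vn}
Let $A$ have unit columns, and let $y_0,y_1,\dots$ be generated by the von
Neumann Algorithm with Away Steps.
\begin{description}
\item[(a)] If $0\in\conv(A)$, then $w(A)>0$ and
\[
\|y_k\|^2\le\Bigl(1+\frac{w(A)^2}{4}\Bigr)^{-k/2}\|y_0\|^2 .
\]
\item[(b)] Every iterate satisfies $\|y_k\|^2\le 2/(k+2)$. If
$0\notin\conv(A)$, the algorithm halts with $A\transp y_k>0$ for some
$k\le 2/\rho(A)^2-2$.
\end{description}
\end{theorem}

Both parts come from the following observation on inversion.

\begin{lemma}\label{lem.inv}
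Let $\|a\|=1$ and $y\neq a$. Let $y_+$ be the point nearest the origin on the
line through $y$ and $a$, and suppose $y_+\ne0$. Then $p:=y/\|y\|^2$ and
$p_+:=y_+/\|y_+\|^2$ satisfy
\[
\|p_+\|^2\ge\|p\|^2+(1-\ip{a}{p})^2 .
\]
\end{lemma}

\begin{proof}
As $y_+$ is orthogonal to the line, $\ip{y}{p_+}=\ip{a}{p_+}=\ip{y_+}{p_+}=1$.
Also $\ip{y}{p}=1$, so $p_+-p$ is orthogonal to $y$ and hence to $p$. Therefore
\[
\|p_+\|^2-\|p\|^2=\|p_+-p\|^2\ge\ip{a}{p_+-p}^2=(1-\ip{a}{p})^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.vn}]
We may assume that the iterates in question are nonzero. Put
$p_k:=y_k/\|y_k\|^2$, so that $\|p_k\|=1/\|y_k\|$ is nondecreasing and
$\|p_0\|=1$. Consider a good step $k$, and let $a\in\{a_j,a_\ell\}$ be the
column it uses. Dividing the algorithm's test by $\|y_k\|^2$ shows that
\[
|1-\ip{a}{p_k}|=\max\bigl\{1-\ip{a_j}{p_k},\ \ip{a_\ell}{p_k}-1\bigr\}.
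\]
The first entry of this maximum is at least $1$, since the algorithm did not
halt. The average of the two entries is
$\frac12\ip{a_\ell-a_j}{p_k}\ge\frac12w(A)\|p_k\|$.

In particular $\ip{Ah}{y_k}<0$, so $\theta_k>0$ and $\|y_{k+1}\|<\|y_k\|\le1$.
Also $\theta_k<\theta_{\max}$, because the step is not a drop step and
$y_{k+1}$ cannot be the unit vector $a_j$. So $y_{k+1}$ is nearest the origin
on the whole line through $y_k$ and $a$, and Lemma~\ref{lem.inv} gives
\[
\|p_{k+1}\|^2\ \ge\ \|p_k\|^2+\max\Bigl\{1,\ \frac{w(A)^2}{4}\|p_k\|^2\Bigr\}.
\]
By \eqref{count}, it follows for every $k$ that
\[
\|p_k\|^2\ge\Bigl(1+\frac{w(A)^2}{4}\Bigr)^{k/2}
\qquad\text{and}\qquad
\|p_k\|^2\ge1+\frac k2 .
\]
These are the two bounds claimed, and $w(A)>0$ in (a) is
Proposition~\ref{prop.pos}(b). If $0\notin\conv(A)$ and $z$ attains $\rho(A)$,
then $\|y_k\|\ge\ip{y_k}{z}\ge\rho(A)>0$. Hence $y_k$ is generated only if
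$k+2\le2/\rho(A)^2$.
\end{proof}

\section{Frank-Wolfe Algorithm with Away Steps}\label{sec.fw}

From now on the columns of $A$ may have any length. Let
$f(y)=\frac12\ip{y}{Qy}+\ip{b}{y}$ with $Q$ symmetric positive definite, write
$\|y\|_Q:=\|Q^{1/2}y\|$, and let $y^*$ minimize $f$ over $\conv(A)$.

\medskip
\noindent{\bf Frank-Wolfe Algorithm with Away Steps}
\begin{enumerate}
\item Let $x_0$ be a vertex of $\Delta_{n-1}$ and $y_0:=Ax_0$.
\item For $k=0,1,2,\dots$, with $g:=\nabla f(y_k)$,
\begin{itemize}
\item[] choose $j\in\argmin_i\ip{a_i}{g}$ and
$\ell\in\argmax_{i\in S(x_k)}\ip{a_i}{g}$;
\item[] take a regular step if $\ip{a_j-y_k}{g}<\ip{y_k-a_\ell}{g}$ and an away
step otherwise, with $h$ and $\theta_{\max}$ as in Section~\ref{sec.vn};
\item[] let $\theta_k$ minimize $f(y_k+\theta Ah)$ over $[0,\theta_{\max}]$;
\item[] put $x_{k+1}:=x_k+\theta_kh$ and $y_{k+1}:=Ax_{k+1}$.
\end{itemize}
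\end{enumerate}
The values $f(y_k)$ never increase, and we regard the sequence as constant once
it reaches $y^*$. Good steps are defined as before, and \eqref{count} holds for
the same reason.

We recall the restricted width of a nonzero matrix $A$ with $0\in\conv(A)$. For
$x\ge0$ with $Ax\ne0$, call $Au-Av$ a \emph{chord for $x$} if
$u,v\in\Delta_{n-1}$, $S(u)\subseteq S(x)$, and $Au-Av$ is a positive multiple
of $Ax$. Proposition~\ref{prop.pos}(a), with $v$ chosen so that $Av=0$, supplies
a chord of length at least $\sigma(A)$. By compactness there is a longest
chord. Let $\phi(A,x)$ be its length, and put
\[
\phi(A):=\inf_{x\ge0,\ Ax\ne0}\phi(A,x),\qquad
d(A):=\max_{u,v\in\Delta_{n-1}}\|Au-Av\| .
\]
Whenever $u,v\in\Delta_{n-1}$ and $S(u)\subseteq S(x)$, every $g\in\R^m$
satisfies
\begin{equation}\label{average}
\ip{g}{Au-Av}\le\max_{\ell\in S(x),\ 1\le j\le n}\ip{g}{a_\ell-a_j}.
\end{equation}
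Taking $g=Ax/\|Ax\|$ gives the first inequality in
\begin{equation}\label{positive}
w(A)\ge\phi(A)\ge\sigma(A)>0 ,
\end{equation}
and the chord just exhibited gives the second. This proves
\cite[Corollary~1]{PRS}.

\begin{theorem}\label{thm.fw}
Let $\bar A:=Q^{1/2}\matr{a_1-y^*&\cdots&a_n-y^*}$, and exclude the trivial case
$\bar A=0$. Then $\phi(\bar A)>0$, and the Frank-Wolfe Algorithm with Away Steps
satisfies
\[
f(y_k)-f(y^*)\le\Bigl(1-\frac{\phi(\bar A)^2}{4d(\bar A)^2}\Bigr)^{k/2}
\bigl(f(y_0)-f(y^*)\bigr).
\]
\end{theorem}

\begin{proof}
Write $\phi:=\phi(\bar A)$ and $d:=d(\bar A)$. Since $0\in\conv(\bar A)$,
\eqref{positive} gives $\phi>0$. Consider a good step from $y:=y_k\ne y^*$, and
put $s:=\|y-y^*\|_Q=\|\bar Ax_k\|$. Expanding $f$ at $y$ gives
\begin{equation}\label{taylor}
\ip{g}{y-y^*}-\frac{s^2}{2}=f(y)-f(y^*)>0 .
\end{equation}
A longest chord $\bar Au-\bar Av$ for $x_k$ satisfies
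$Au-Av=\lambda(y-y^*)/s$ with $\lambda\ge\phi$. The algorithm takes the better
of its two directions, so by \eqref{average}
\begin{equation}\label{slope}
-\ip{g}{Ah}\ \ge\ \tfrac12\ip{g}{a_\ell-a_j}\ \ge\ \frac{\phi}{2s}\ip{g}{y-y^*}.
\end{equation}

A good step does at least as well as any trial step $\theta\in[0,1]$. For a
regular step this is the definition of $\theta_k$. For an away step with
$\theta_k<\theta_{\max}$, convexity makes $\theta_k$ optimal over all of
$[0,\infty)$. Each of $\phi$, $s$ and $\|Ah\|_Q$ is at most the diameter $d$, so
we may try $\theta:=\phi s/(2d^2)\le\frac12$. By \eqref{slope} and
\eqref{taylor},
\begin{align*}
f(y)-f(y_{k+1})&\ge-\theta\ip{g}{Ah}-\frac{\theta^2d^2}{2}\\
&\ge\frac{\phi^2}{4d^2}\Bigl(\ip{g}{y-y^*}-\frac{s^2}{2}\Bigr)
=\frac{\phi^2}{4d^2}\bigl(f(y)-f(y^*)\bigr).
\end{align*}
Now apply \eqref{count}.
\end{proof}

\begin{remark}
In this section a regular step can have $\theta_k=1$ without shrinking the
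support: take $A=\matr{0&1}$, $f(y)=y^2/2-2y$ and $x_0=e_1$. The count in
\cite{PRS} does not cover such steps as written, and
\cite[Theorem~4]{PenaR19} treats them as a third case. The trial step covers
them with no extra argument.
\end{remark}

\section{Lower bounds on the restricted width}\label{sec.width}

Let $A$ be nonzero and put $\|A\|:=\max_i\|a_i\|$. The last theorem
of~\cite{PRS} is stated in the following terms, taken from~\cite{CheuCP09}. By
the Goldman--Tucker theorem~\cite{GoldT56}, there is a unique partition
$B\cup N=\{1,\dots,n\}$ for which the systems
\[
A_Bx_B=0,\ \ x_B>0\qquad\text{and}\qquad A_B\transp z=0,\ \ A_N\transp z>0
\]
are both solvable. Let $L$ be the span of the columns of $A_B$, with $L=\{0\}$
if $B=\emptyset$. For $L\ne\{0\}$ and for $N\ne\emptyset$, respectively, define
\[
\rho_B(A):=\max_{z\in L,\ \|z\|=1}\ \min_{i\in B}\ip{a_i}{z},\qquad
\rho_N(A):=\max_{z\in L^\perp,\ \|z\|=1}\ \min_{i\in N}\ip{a_i}{z}.
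\]
Both are at most $\|A\|$ in absolute value. We use two more facts.
\begin{description}
\item[(i)] \emph{$\rho_B(A)<0$, and $\conv(A_B)$ contains every $y\in L$ with
$\|y\|\le|\rho_B(A)|$.} For a unit vector $z\in L$, the numbers $\ip{a_i}{z}$
with $i\in B$ are not all zero and have a vanishing positive combination. So
one of them is negative, and $\rho_B(A)<0$. If $y\in L\setminus\conv(A_B)$,
separation gives a unit vector $z\in L$ with
$\ip{y}{z}<\min_{i\in B}\ip{a_i}{z}\le\rho_B(A)$, whence $\|y\|>|\rho_B(A)|$.
\item[(ii)] \emph{$\dist(q,L)\ge\rho_N(A)>0$ for every $q\in\conv(A_N)$.}
Positivity follows from the second system above. If $z$ attains $\rho_N(A)$,
then $\dist(q,L)\ge\ip{q}{z}\ge\rho_N(A)$.
\end{description}

The next result implies \cite[Theorem~3]{PRS}, where the denominator in (d) is
the larger number $\sqrt{\|A\|^2+\rho_N(A)^2}$.

\begin{theorem}\label{thm.width}
Let $A$ be a nonzero matrix.
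\begin{description}
\item[(a)] If $N=\emptyset$, then $L\ne\{0\}$ and $\phi(A)\ge|\rho_B(A)|$.
\item[(b)] If $B=\emptyset$, then $\phi\bigl(\matr{A&0}\bigr)\ge\rho_N(A)$.
\item[(c)] If $B\ne\emptyset$ and $L=\{0\}$, then $\phi(A)\ge\rho_N(A)$.
\item[(d)] If $N\ne\emptyset$ and $L\ne\{0\}$, then
$\phi(A)\ge|\rho_B(A)|\,\rho_N(A)/\|A\|$.
\end{description}
\end{theorem}

\begin{proof}
Part (b) is part (c) applied to $\matr{A&0}$, so assume $B\ne\emptyset$. By
scaling, it suffices to bound $\phi(A,x)$ for $x\in\Delta_{n-1}$ with
$y:=Ax\ne0$. Whenever the denominators are nonzero, put
\[
q:=\frac{A_Nx_N}{\|x_N\|_1},\qquad c:=|\rho_B(A)|\,\frac{A_Bx_B}{\|A_Bx_B\|}.
\]
Then $q\in\conv(A_{S(x)})$, and by (i) the segment $[-c,0]$ lies in $\conv(A)$.

If $x_N=0$, then $0\neq y\in L$, and $y-(-c)$ is a chord for $x$ of length at
least $|\rho_B(A)|$. If $A_Bx_B=0$, then $q-0$ is a chord for $x$, of length at
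least $\rho_N(A)$ by (ii). This proves (a) and (c), and it proves the bound in
(d) for these $x$.

Otherwise $y$ is a positive combination of $q$ and $c$. Dividing by the larger
coefficient gives
\[
ty=\alpha q+\beta c,\qquad t,\alpha,\beta>0,\quad\max\{\alpha,\beta\}=1 .
\]
So $ty$ lies on a side of the parallelogram spanned by $q$ and $c$, and the
opposite side passes through the origin. Hence $\|ty\|$ is at least one of the
two heights of this parallelogram. Its sides have length at most $\|A\|$, and
by (ii) its area is $\|c\|\dist(q,\R c)\ge|\rho_B(A)|\,\rho_N(A)$. Thus
$\|ty\|\ge|\rho_B(A)|\,\rho_N(A)/\|A\|$. Finally,
\[
\bigl(\alpha q+(1-\alpha)y\bigr)-(-\beta c)=(t+1-\alpha)\,y
\]
is a chord for $x$ of length at least $\|ty\|$.
\end{proof}

An example shows that the bound in (d) is sharp.

\begin{example}
For $0<\epsilon<r\le1$ and $0<\delta<1$, let
\[
A=\matr{r&-r&-\epsilon&\sqrt{1-\delta^2}\\0&0&0&\delta}.
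\]
Here $B=\{1,2,3\}$, $N=\{4\}$, $|\rho_B(A)|=r$, $\rho_N(A)=\delta$ and
$\|A\|=1$. The unit vector $z=(-\delta,\sqrt{1-\delta^2})$ equals $Ax$ for some
$x\geq0$ with $S(x)=\{3,4\}$, and $A\transp z=(-r\delta,r\delta,\epsilon\delta,0)$.
Together with Theorem~\ref{thm.width}(d) and \eqref{positive}, this gives
\[
r\delta\le\phi(A)\le w(A)\le(r+\epsilon)\delta .
\]
As $\epsilon$ can be arbitrarily small, no better bound in terms of
$\rho_B(A)$, $\rho_N(A)$ and $\|A\|$ is possible, even for $w(A)$.
\end{example}

\end{document}
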